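# A Helly Theorem for Scoring Functions and the Estimation of Continuous Elicitable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly consistent scoring function identifies a functional at the population level. To estimate the functional from data, one usually adds convexity of the score or conditions that control the realized scores uniformly. We show that strict consistency can take over the role of these conditions. We consider a mixture-continuous functional with a locally compact action domain in $\mathbb R^k$ and continuous expected scores, on a convex class that contains the point-mass contaminations of one of its members. The sublevel sets of the expected scores need not be convex, but we prove that they satisfy Helly's theorem with the constant $k+1$. As a consequence, from $n$ i.i.d. observations the expectation of any such score with values in $[0,1]$ can be minimized, with probability $1-\delta$, up to a universal multiple of $\sqrt{(k+\log(1/\delta))/n}$. The dependence on $k$ and $n$ cannot be improved in general. For unbounded scores it suffices to bound the variances of score differences, and a Bernstein condition gives the order $(k+\log(1/\delta))/n$. If the functional is also surjective, the ordinary M-estimator is strongly consistent for stationary ergodic data, without envelope or compactness assumptions. For i.i.d. data it is asymptotically normal under differentiability and non-degeneracy conditions at an interior true value.

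## 1 Introduction

A loss function serves a forecaster twice: it is used to judge forecasts, and it is minimized over past data to produce them. The theory of the first use asks that the correct forecast be optimal in expectation. The theory of the second use asks for considerably more. This raises two questions.

1. Does a loss that rewards the correct forecast also allow one to learn that forecast from data?
2. If so, does the number of reported quantities control the amount of data needed?

We work in the decision-theoretic framework of Gneiting (2011). There are an observation domain $\mathsf O$, a class $\mathcal F$ of distributions on $\mathsf O$, an action domain $\mathsf A\subseteq\mathbb R^k$, and a functional $T\colon\mathcal F\to\mathsf A$. A scoring function is a map $S\colon \mathsf A\times\mathsf O\to\mathbb R$ such that each $S(x,\cdot)$ is measurable and integrable under every $F\in\mathcal F$. The expected and the realized score are
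$$\bar S(x,F)=\int S(x,y)\,\mathrm dF(y),\qquad \bar S_n(x)=\frac1n\sum_{i=1}^nS(x,Y_i).$$

**Definition 1.1.** The score $S$ is *strictly $\mathcal F$-consistent* for $T$ if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for all $F\in\mathcal F$. In that case $T$ is *elicitable*. For convex $\mathcal F$, the functional $T$ is *mixture-continuous* if $s\mapsto T((1-s)F+sF')$ is continuous on $[0,1]$ for all $F,F'\in\mathcal F$.

For $k=1$, strict consistency and mixture-continuity imply order-sensitivity: the expected score increases on either side of $T(F)$ (Nau, 1985; Bellini and Bignozzi, 2015). Fissler and Ziegel (2017) ask what remains of this for $k\ge2$. They study three multivariate notions of order-sensitivity, none of which follows from strict consistency. They also show that expected scores decrease along suitable paths and have well-separated minima. From this they deduce consistency of the M-estimator, *assuming* that $\bar S_n$ converges uniformly on $\mathsf A$ (their Theorem 2.10).

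Assumptions of this kind are standard. The general theory of M-estimation uses integrable envelopes, control at infinity, and Lipschitz or equicontinuity conditions (Wald, 1949; Huber, 1967; van der Vaart, 1998). The main known alternative is convexity of $S(\cdot,y)$, in a linear space (Haberman, 1989; Niemiro, 1992; Hjort and Pollard, 1993) or along geodesics (Brunel, 2023). Finite-sample results likewise rest on convexity, on complexity measures of the loss class, or on both; see Feldman (2016), Lugosi and Mendelson (2020), Lecué and Lerasle (2020), and Bartl and Mendelson (2022). For a general loss the number of parameters says nothing about the necessary sample size. Yet this number is the measure of difficulty in the theory of elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021).

We answer both questions affirmatively under the qualitative assumptions of Subsection 2.1. These require a convex class that admits point-mass contamination, a locally compact action domain, mixture-continuity, and continuous expected scores.

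Section 2 identifies a form of order-sensitivity that holds in every dimension. For $k=1$, sublevel sets of expected scores are intervals, so finitely many of them intersect as soon as any two do. For general $k$, they intersect as soon as any $k+1$ do (Theorem 2.6). For surjective $T$ this yields a substitute for Jensen's inequality (Proposition 2.9).

Section 3 treats the M-estimator of a surjective functional. Theorem 3.1 gives strong consistency for stationary ergodic data with no uniform convergence hypothesis. Theorem 3.2 gives asymptotic normality for i.i.d. data under differentiability and non-degeneracy conditions at the single interior point $T(F)$.

Section 4 contains the main result, Theorem 4.1. For i.i.d. data, finding a nearly optimal forecast costs only a factor of order $k+\log(1/\delta)$ more observations than Chebyshev's inequality requires to compare one fixed forecast with the optimal one. No modulus of continuity, diameter or entropy enters the bound. We also show that the resulting rate for bounded scores is optimal, and that the ordinary M-estimator does not attain it.

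## 2 Sublevel sets of expected scores

### 2.1 Assumptions and examples

**Assumption (A1).** The class $\mathcal F$ is convex and $\mathsf A\subseteq\mathbb R^k$ is locally compact, for instance open or closed. The functional $T$ is mixture-continuous, $S$ is strictly $\mathcal F$-consistent for $T$, and $\bar S(\cdot,F)$ is continuous for all $F\in\mathcal F$.

**Assumption (A2).** There is a $G\in\mathcal F$ such that $(1-\eta)G+\eta\delta_y\in\mathcal F$ for all $y\in\mathsf O$ and $\eta\in(0,1)$.

**Assumption (A3).** The functional $T$ is surjective.

For closed $\mathsf A$, (A1) and (A3) are the hypotheses of Fissler and Ziegel (2017, Proposition 2.9). Assumption (A2) links $\mathcal F$ to empirical distributions. It holds whenever the convex class $\mathcal F$ contains all point masses.

We call a distribution $P$ on $\mathsf O$ *admissible* if every $S(x,\cdot)$ is $P$-integrable and $\bar S(\cdot,P)$ has a unique minimizer $t$. Every $F\in\mathcal F$ is admissible, with $t=T(F)$.

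**Example 2.1.**

(i) Let $\mathcal F$ consist of the strictly increasing distribution functions on $\mathbb R$ with finite mean, and let $T=(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$, taken in the lower tail, with $\mathsf A=\{x_1>x_2\}$. Then (A1)–(A3) hold for every strictly consistent score with continuous expectations; see Fissler and Ziegel (2016) for such scores. The same is true for (mean, variance) on the non-degenerate distributions with finite second moment, with $\mathsf A=\mathbb R\times(0,\infty)$.

(ii) Let $\mathsf A$ be compact and every $S(\cdot,y)$ continuous. Suppose that every finite convex combination of these functions has a unique minimizer. By Berge's maximum theorem, (A1) and (A2) hold for the class of finitely supported distributions.

(iii) Let $(\mathsf A,d)$ be a proper CAT(0) space that is homeomorphic to a subset of $\mathbb R^k$, and let every $S(\cdot,y)$ be continuous and geodesically convex. Adjoin to $\mathsf O$ a copy of $\mathsf A$, with $S(x,p)=d(x,p)^2$ for $p$ in the copy. Let $\mathcal F$ consist of the finitely supported distributions that charge the copy. Their expected scores are strongly convex and coercive, so they have unique minimizers (Sturm, 2003). Along a segment in $\mathcal F$ these minimizers stay in a compact set, and Berge's theorem applies. Thus (A1)–(A3) hold, and Theorems 3.1 and 4.1 cover every admissible distribution on the original $\mathsf O$. For comparison, outside Riemannian manifolds the consistency theorem of Brunel (2023) assumes a Lipschitz constant that is uniform in $y$.

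The next example shows that our setting cannot be reduced to a convex problem of comparable dimension.

**Example 2.2.** Let $\mathsf A=\mathsf O\subset\mathbb R^2$ be a star of $N$ unit segments with tips $y_1,\dots,y_N$ and path metric $d$. Put $S=d^2/4$. As in Example 2.1(iii), (A1)–(A3) hold with $k=2$.

Suppose there are a convex set $C\subseteq\mathbb R^m$, a map $\pi\colon C\to\mathsf A$, and convex functions $\varphi_i\ge S(\pi(\cdot),y_i)$ that reproduce the scores of the tips. That is, there are $c_j\in C$ with $\varphi_i(c_j)=S(y_j,y_i)=\mathbf 1\{i\ne j\}$. Let $K$ be the convex hull of the $c_j$. Then $\varphi_i\le1/5$ on $(4c_i+K)/5$, whereas $\varphi_i+\varphi_j\ge1/2$ for $i\neq j$. So these $N$ subsets of $K$ are disjoint. Comparing volumes in the affine hull of $K$, as in Danzer and Grünbaum (1962), gives $m\ge\log_5N$.

We use two convex cones of functions on $\mathsf A$:
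$$\mathcal U=\{a\bar S(\cdot,F)+c:\ a>0,\ F\in\mathcal F,\ c\in\mathbb R\},$$
$$\mathcal V=\Big\{\sum_{i=1}^N a_iS(\cdot,y_i)+c:\ N\ge1,\ a_i\ge0,\ y_i\in\mathsf O,\ c\in\mathbb R\Big\}.$$
Under (A1), every member of $\mathcal U$ is continuous and has a unique minimizer. Under (A2) we put $g=\bar S(\cdot,G)$, and then
$$v+\eta g\in\mathcal U\qquad\text{for all }v\in\mathcal V,\ \eta>0. \tag{2.1}$$
In particular, the members of $\mathcal V$ are continuous.

### 2.2 Continuity and monotonicity

Write $\Sigma(c,\varepsilon)=\{x\in\mathsf A:\|x-c\|=\varepsilon\}$, with the Euclidean norm. For $c\in\mathsf A$ and small $\varepsilon$, this set is compact.

**Lemma 2.3.** *Assume (A1). Let $\Lambda\subseteq\mathbb R^N$ be convex, and let $u_0,\dots,u_N$ be continuous functions such that $u_\lambda=u_0+\sum_{i=1}^N\lambda_iu_i\in\mathcal U$ for all $\lambda\in\Lambda$. Then $\gamma(\lambda)=\arg\min u_\lambda$ is continuous on $\Lambda$.*

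*Proof.* By mixture-continuity, $\gamma$ is continuous on every segment. Fix $\lambda$, put $t=\gamma(\lambda)$, and take $\varepsilon$ so small that $\Sigma=\Sigma(t,\varepsilon)$ is compact. We have $u_\lambda>u_\lambda(t)$ on $\Sigma$. By compactness, $u_\mu>u_\mu(t)$ on $\Sigma$ for all $\mu\in\Lambda$ in some ball around $\lambda$. For such $\mu$, the image under $\gamma$ of the segment $[\lambda,\mu]$ starts at $t$ and avoids $\Sigma$. Hence $\|\gamma(\mu)-t\|<\varepsilon$. ∎

The next lemma adapts the path argument of Nau (1985) and Fissler and Ziegel (2017, Propositions 2.5 and 2.9).

**Lemma 2.4.** *Assume (A1)–(A3). If $u\in\mathcal U\cup\mathcal V$, $c\in\mathbb R^k$, and $x,z\in\mathsf A$ satisfy $\|z-c\|<\varepsilon\le\|x-c\|$, then*
$$\max\{u(x),u(z)\}\ge\inf_{\Sigma(c,\varepsilon)}u .$$
*In particular, the minimizer $t$ of any $u\in\mathcal U$ is well separated: $\inf\{u(x):\|x-t\|\ge\varepsilon\}>u(t)$ for all $\varepsilon>0$.*

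*Proof.* Let $u\in\mathcal U$. By (A3), some $w\in\mathcal U$ is minimized at $x$. The continuous path $x_s=\arg\min((1-s)w+su)$ leads from $x$ to $\arg\min u$. For $s>0$, the inequalities
$$(1-s)w(x_s)+su(x_s)\le(1-s)w(x)+su(x),\qquad w(x_s)\ge w(x)$$
give $u(x_s)\le u(x)$. The same construction for $z$ produces a path from $x$ to $z$ on which $u\le\max\{u(x),u(z)\}$. This path meets $\Sigma(c,\varepsilon)$.

For $u\in\mathcal V$, apply this to $u+\eta g$, use that $g$ is bounded below, and let $\eta\downarrow0$. For the last assertion, take $z=c=t$ and $\varepsilon$ small. ∎

### 2.3 The Helly property

The dimension $k$ enters through the following proposition. It uses the Borsuk–Ulam theorem, which states that a continuous map from the $k$-sphere to $\mathbb R^k$ identifies two antipodal points. The argument is in the spirit of the topological Radon theorem of Bajmóczy and Bárány (1979).

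**Proposition 2.5.** *In the situation of Lemma 2.3, suppose that the maximizers of $D(\lambda)=\min u_\lambda$ over $\Lambda$ form a non-empty compact set. Then there is a $\lambda\in\Lambda$ such that, with $z=\gamma(\lambda)$,*

*(i) $u_\mu(z)\le u_\lambda(z)$ for all $\mu\in\Lambda$;*

*(ii) $\Lambda$ contains no $(k+1)$-dimensional ball centred at $\lambda$.*

*Proof.* Among the maximizers, let $\lambda$ have the largest Euclidean norm.

(i) For $\mu\in\Lambda$ and $s\in(0,1]$, put $\lambda_s=(1-s)\lambda+s\mu$ and $z_s=\gamma(\lambda_s)$. Then
$$D(\lambda)\ge D(\lambda_s)=(1-s)u_\lambda(z_s)+su_\mu(z_s)\ge(1-s)D(\lambda)+su_\mu(z_s).$$
So $u_\mu(z_s)\le D(\lambda)=u_\lambda(z)$. Let $s\downarrow0$.

(ii) Suppose there is such a closed ball. By Lemma 2.3, we may apply the Borsuk–Ulam theorem to $\gamma$ on its boundary. This gives $w\ne0$ with $\gamma(\lambda+w)=\gamma(\lambda-w)=:x$. Then
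$$D(\lambda)\le u_\lambda(x)=\tfrac12D(\lambda+w)+\tfrac12D(\lambda-w).$$
Hence both $\lambda\pm w$ are maximizers. One of them has a larger norm than $\lambda$, a contradiction. ∎

**Theorem 2.6.** *Assume (A1) and let $u_1,\dots,u_N\in\mathcal U$. There are weights $\lambda_i\ge0$ with sum one, at most $k+1$ of them positive, such that the minimizer $z$ of $\sum_i\lambda_iu_i$ satisfies*
$$\max_iu_i(z)=\sum_i\lambda_iu_i(z). \tag{2.2}$$
*The point $z$ is the unique minimizer of $\max_iu_i$. If every subfamily of at most $k+1$ of the sets $\{u_i\le0\}$ has a common point, then $z$ belongs to all of them.*

*Proof.* Apply Proposition 2.5 with $u_0=0$ and $\Lambda$ the probability simplex. This is possible because $D$, an infimum of affine functions, is upper semicontinuous. Part (i) gives (2.2), and part (ii) bounds the number of positive weights. For $x\neq z$,
$$\max_iu_i(x)\ge u_\lambda(x)>u_\lambda(z)=\max_iu_i(z).$$
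Finally, if $u_i(x)\le0$ whenever $\lambda_i>0$, then $\max_iu_i(z)=u_\lambda(z)\le u_\lambda(x)\le0$. ∎

The constant $k+1$ is optimal, since for the mean with squared loss every ball is a sublevel set.

We also need a version for constrained minimization. For convex programs, the analogous bound on the number of support constraints is classical; see Amenta (1994) and Calafiore and Campi (2005).

**Theorem 2.7.** *Assume (A1) and (A2). Let $v_i\in\mathcal V$, $i\in J$, be a finite family that is strictly feasible, meaning that some $x_0\in\mathsf A$ satisfies $v_i(x_0)<0$ for all $i\in J$. Then $g$ has a unique minimizer $z_J$ on $\{x:v_i(x)\le0\text{ for all }i\in J\}$. Moreover, $z_J=z_I$ for some $I\subseteq J$ with $|I|\le k$.*

*Proof.* Take $\Lambda=[0,\infty)^J$ and $u_\lambda=g+\sum_i\lambda_iv_i$, which lies in $\mathcal U$ by (2.1). The function $D$ is upper semicontinuous, and $D(\lambda)\le u_\lambda(x_0)\to-\infty$ as $\|\lambda\|\to\infty$. So Proposition 2.5 provides $\lambda$ and $z$.

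By part (ii), $I=\{i:\lambda_i>0\}$ has at most $k$ elements. Increasing one coordinate of $\lambda$ in part (i) gives $v_i(z)\le0$ for all $i\in J$. Taking $\mu=0$ then gives $u_\lambda(z)=g(z)$. Any $x\ne z$ with $v_i(x)\le0$ for all $i\in I$ satisfies
$$g(x)\ge u_\lambda(x)>u_\lambda(z)=g(z).$$
Thus $z$ is the unique solution both for $I$ and for $J$. ∎

### 2.4 A substitute for Jensen's inequality

A convex function is bounded at the centre of a simplex by its largest value at the vertices. We now construct points with the same property for expected and realized scores. For a finitely supported probability measure $\rho$ on $\mathsf A$, write $u(\rho)=\int u\,\mathrm d\rho$.

**Definition 2.8 (Critical family).** A family $u_1,\dots,u_\ell\in\mathcal U$ is *critical* if $\max_iu_i\ge0$ on $\mathsf A$ and there are finitely supported probability measures $\rho_1,\dots,\rho_\ell$ with $u_i(\rho_j)<0$ whenever $i\ne j$. Such measures are called *witnesses*. The minimizer of $\max_iu_i$ is the *centre* of the family.

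**Proposition 2.9.** *Assume (A1)–(A3). Critical families exist and have at most $k+1$ members. Consider one with the largest possible number of members, with centre $z$ and any witnesses $\rho_1,\dots,\rho_\ell$. Then*
$$u(z)\le\max_ju(\rho_j)\qquad\text{for all }u\in\mathcal U\cup\mathcal V. \tag{2.3}$$

*Proof.* The single function $g-\min g$ is a critical family. For any critical family, take $\lambda$ from Theorem 2.6 and put
$$a=\max_iu_i(z)=\min_{\mathsf A}\sum_i\lambda_iu_i\ge0.$$
If $\lambda_j=0$, then $\sum_i\lambda_iu_i(\rho_j)<0$, which is impossible. Hence $\ell\le k+1$.

Now let $\ell$ be maximal and $u\in\mathcal U$, and suppose that $\max_ju(\rho_j)<c<u(z)$. The minimizer $z$ of $\sum_i\lambda_iu_i$ is well separated, and $u$ is continuous. So there is an $\eta>0$ such that $\max_iu_i(x)<a+\eta$ implies $u(x)>c$. Therefore
$$u-c,\quad u_1-a-\eta,\quad\dots,\quad u_\ell-a-\eta$$
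is a critical family, with witnesses $\delta_z,\rho_1,\dots,\rho_\ell$. This contradicts maximality. For $u\in\mathcal V$, apply (2.3) to $u+\eta g$ and let $\eta\downarrow0$. ∎

It follows that integrable local lower envelopes exist automatically.

**Corollary 2.10.** *Assume (A1)–(A3). For every compact $K\subseteq\mathsf A$ there are $x_1,\dots,x_N\in\mathsf A$ and $C<\infty$ such that*
$$S(x,y)\ge-C\sum_{i=1}^N|S(x_i,y)|\qquad\text{for all }x\in K,\ y\in\mathsf O.$$

*Proof.* Take a critical family as in Proposition 2.9. Its members are bounded on $K$. So there is an $s\in(0,1)$ such that the measures $(1-s)\rho_j+s\delta_x$ are witnesses for every $x\in K$. By (2.3),
$$sS(x,y)\ge S(z,y)-(1-s)\max_j\int S(x',y)\,\mathrm d\rho_j(x').$$
The right-hand side involves only finitely many points of $\mathsf A$. ∎

## 3 Asymptotics of M-estimators

### 3.1 Consistency

**Theorem 3.1.** *Assume (A1)–(A3). Let $Y_1,Y_2,\dots$ be stationary and ergodic with an admissible marginal distribution $P$, and let $t$ minimize $\bar S(\cdot,P)$. Then, almost surely, $\inf_{\mathsf A}\bar S_n\to\bar S(t,P)$, and every sequence $(x_n)$ in $\mathsf A$ with $\limsup_n(\bar S_n(x_n)-\bar S_n(t))\le0$ converges to $t$.*

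*Proof.* Corollary 2.10 allows us to use the argument of Wald (1949). Let $K\subseteq\mathsf A$ be compact, and suppose $\bar S(\cdot,P)>c$ on $K$. For $x\in K$, consider the infimum of $S(\cdot,y)$ over a small compact ball around $x$ in $\mathsf A$. It is measurable in $y$ by continuity and separability, and $P$-integrable by Corollary 2.10. It increases to $S(x,y)$ as the ball shrinks, so its expectation exceeds $c$ for some ball. A finite cover of $K$ and the ergodic theorem give
$$\liminf_n\,\inf_K\bar S_n>c\quad\text{almost surely}. \tag{3.1}$$

Apply (3.1) with $K=\Sigma(t,\varepsilon)$, for small $\varepsilon$, and $c=\bar S(t,P)=\lim_n\bar S_n(t)$. Since $\bar S_n\in\mathcal V$, Lemma 2.4 yields
$$\liminf_n\,\inf_{\|x-t\|\ge\varepsilon}\bar S_n(x)>\bar S(t,P)\quad\text{almost surely}.$$
Letting $\varepsilon$ run through a null sequence proves the second claim. For the first, apply (3.1) also to the closed $\varepsilon$-ball around $t$, with $c\uparrow\bar S(t,P)$. ∎

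### 3.2 Asymptotic normality

**Theorem 3.2.** *Assume (A1)–(A3). Let $Y_1,Y_2,\dots$ be i.i.d. with distribution $F\in\mathcal F$, and let $t=T(F)$ be an interior point of $\mathsf A$. Suppose the following.*

*(i) $\bar S(t+h,F)-\bar S(t,F)=\frac12h^\top Hh+o(\|h\|^2)$ for a symmetric positive definite matrix $H$.*

*(ii) $\mathbb E\big[(S(t+h,Y_1)-S(t,Y_1)-h^\top\psi(Y_1))^2\big]=o(\|h\|^2)$ for a square-integrable $\psi$.*

*(iii) There are $G_0,\dots,G_k\in\mathcal F$ whose expected scores are differentiable at $t$, with gradients $a_0,\dots,a_k$ whose convex hull has $0$ in its interior.*

*Then any estimators with $\bar S_n(\hat x_n)\le\inf_{\mathsf A}\bar S_n+o_{\mathbb P}(1/n)$ satisfy*
$$\sqrt n(\hat x_n-t)=-H^{-1}W_n+o_{\mathbb P}(1),\qquad W_n=n^{-1/2}\sum_{i=1}^n\psi(Y_i).$$
*In particular, $\sqrt n(\hat x_n-t)$ converges in distribution to $\mathcal N(0,H^{-1}\mathbb E[\psi\psi^\top]H^{-1})$.*

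Condition (iii) is the richness assumption (V1) of Fissler and Ziegel (2016), imposed at $t$ on the gradient of the expected score. There is no Lipschitz envelope as in van der Vaart (1998, Theorem 5.23), and no stochastic equicontinuity condition.

*Proof.* We use the coordinate $v=\sqrt n(x-t)$ on $\mathsf A$ and put
$$Z_n(v)=n\big(\bar S_n(x)-\bar S_n(t)\big),\qquad q_n(v)=v^\top W_n+\tfrac12v^\top Hv.$$
Conditions (i) and (ii) give $\mathbb E\psi=0$, so $(W_n)$ is tight. For deterministic $h_n\to h$, the mean of $Z_n(h_n)-h_n^\top W_n$ tends to $\frac12h^\top Hh$ and its variance tends to zero. Thus
$$Z_n(h_n)=q_n(h)+o_{\mathbb P}(1). \tag{3.2}$$

*Step 1: a critical family centred near a given point.* Fix $h\in\mathbb R^k$. Choose $R>0$ so large that $0$ is interior to the convex hull of the vectors $b_i=Hh+Ra_i$. Define
$$w_{n,i}(v)=n\big(\bar S(x,F)-\bar S(t,F)\big)+R\sqrt n\big(\bar S(x,G_i)-\bar S(t,G_i)\big)-\tfrac12h^\top Hh-Ra_i^\top h .$$
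As functions of $x$, these belong to $\mathcal U$. As functions of $v$, they converge locally uniformly to
$$p_i(v)=b_i^\top(v-h)+\tfrac12(v-h)^\top H(v-h).$$

There are constants $c,C>0$ such that $w_{n,i}(v)\ge c\|v\|^2-C\|v\|-C$ for $x$ in a fixed small neighbourhood of $t$. Outside that neighbourhood, $w_{n,i}\ge cn-C\sqrt n-C$, by Lemma 2.4 and because $\bar S(\cdot,G_i)$ is bounded below. Hence the minimizers $h_n$ of $\max_iw_{n,i}$, which exist by Theorem 2.6, are bounded. The function $\max_ip_i$ vanishes at $h$ and is positive elsewhere. It follows that $h_n\to h$ and $m_n:=\max_iw_{n,i}(h_n)\to0$.

Any $k$ of the $b_i$ are linearly independent. So there are points $e_0,\dots,e_k$ with $p_i(e_j)<0$ for $i\ne j$. Given $s\in(0,1)$, every sufficiently small ball $U$ around $h$ satisfies
$$\max_{i\ne j}\,\sup_{v\in U}\big((1-s)p_i(v)+sp_i(e_j)\big)<0 .$$
For large $n$, the $k+1$ functions $w_{n,i}-m_n$ therefore form a critical family with centre $h_n$. For every $v\in U$, the measures $(1-s)\delta_v+s\delta_{e_j}$ are witnesses.

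*Step 2: a uniform lower bound.* A critical family with $k+1$ members is of maximal size. Proposition 2.9 gives
$$(1-s)\inf_UZ_n\ge Z_n(h_n)-s\max_jZ_n(e_j).$$
Fix $M,\eta>0$. On the event $\|W_n\|\le M$, the functions $q_n$ are locally bounded and equicontinuous. Choosing first $s$ and then $U$ small, and using (3.2), we obtain
$$\mathbb P\Big(\|W_n\|\le M,\ \inf_U(Z_n-q_n)<-\eta\Big)\to0. \tag{3.3}$$
Since $h$ was arbitrary, a finite cover extends (3.3) to every compact set $U$.

*Step 3: localization.* Let $\xi_n=-H^{-1}W_n$ be the minimizer of $q_n$. Given $\varepsilon>0$, choose $\kappa>0$ with $\frac12v^\top Hv\ge5\kappa$ for $\|v\|\ge\varepsilon$. There is a fixed finite set that, whenever $\|W_n\|\le M$, contains a point $e$ with $q_n(e)\le q_n(\xi_n)+\kappa$. In particular, $\|e-\xi_n\|<\varepsilon$.

By (3.2) and (3.3), on $\{\|W_n\|\le M\}$ and outside an event of vanishing probability,
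$$Z_n(e)\le q_n(\xi_n)+2\kappa,\qquad Z_n(v)\ge q_n(\xi_n)+4\kappa\quad\text{for }\|v-\xi_n\|=\varepsilon .$$
Lemma 2.4 extends the second inequality to $\|v-\xi_n\|\ge\varepsilon$. So every point that minimizes $Z_n$ to within $\kappa$ lies within $\varepsilon$ of $\xi_n$. Letting $M\to\infty$ completes the proof. ∎

## 4 Estimation in finite samples

### 4.1 A bound in terms of the dimension

For an admissible $P$ with minimizer $t$, define the excess score and the standard deviation of the score difference by
$$\mathcal E(x)=\bar S(x,P)-\bar S(t,P),\qquad\sigma(x)^2=\operatorname{Var}_P\big(S(x,Y)-S(t,Y)\big).$$
Our estimator is tuned by a finite set $\mathcal R$ of candidate accuracies.

**Theorem 4.1.** *Assume (A1) and (A2). Let $\delta\in(0,1)$, let $\mathcal R\subset(0,\infty)$ be finite and non-empty, and put*
$$B=8k+\lceil\log_2(|\mathcal R|/\delta)\rceil,\qquad C_0=2^{22}.$$
*For every $n\ge2B$ there is an estimator $\hat x\colon\mathsf O^n\to\mathsf A$ with the following property. If $Y_1,\dots,Y_n$ are i.i.d. with an admissible distribution $P$, and $r\in\mathcal R$ satisfies*
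$$C_0\sqrt{B/n}\;\sigma(x)\le r+\mathcal E(x)\qquad\text{for all }x\in\mathsf A, \tag{4.1}$$
*then $\mathcal E(\hat x)\le46\,r$ with probability at least $1-\delta$.*

Condition (4.1) concerns one forecast at a time; no supremum appears inside an expectation. The estimator combines median-of-means comparisons (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020) with the counting argument of sample compression (Floyd and Warmuth, 1995). Theorem 2.7 supplies the compression.

*Proof.* Form $2B$ disjoint blocks of $m=\lfloor n/(2B)\rfloor\ge n/(4B)$ observations each, and let $f_b\in\mathcal V$ be the realized score on block $b$. Call $x$ *$s$-unbeaten* if
$$\#\{b\le B: f_b(z)<f_b(x)-s\}\le B/4\qquad\text{for every }z\in\mathsf A .$$
Fix a dense sequence in $\mathsf A$. The estimator is defined in three stages; measurability is checked in Appendix A.

1. For each $r\in\mathcal R$, let $x_r$ be the first $2r$-unbeaten point of the sequence, or its first point if there is none. For $b\le B$, let $c_{r,b}$ be the smallest integer multiple of $r$ that strictly exceeds $f_b(x_r)$.
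2. For each $r\in\mathcal R$ and $J\subseteq\{1,\dots,B\}$, let $z_{r,J}$ minimize $g$ subject to $f_b\le c_{r,b}$ for $b\in J$. Theorem 2.7 applies because $x_r$ is strictly feasible. These points form a set $\mathcal Z$ with at most $|\mathcal R|2^B$ elements.
3. Let $\hat x$ minimize over $\mathcal Z$ the criterion
$$M(x)=\max_{z\in\mathcal Z}\ \operatorname*{median}_{B<b\le2B}\big(f_b(x)-f_b(z)\big).$$

Now fix $P$ and $r$ satisfying (4.1). Put $\Delta_b(x)=f_b(x)-f_b(t)$, and call block $b$ *typical* for $x$ if
$$\tfrac12\big(\mathcal E(x)-r\big)<\Delta_b(x)<\tfrac12\big(3\mathcal E(x)+r\big). \tag{4.2}$$
For fixed $x$, Chebyshev's inequality and (4.1) show that a block is atypical with probability at most
$$\frac{4\sigma(x)^2}{m\,(r+\mathcal E(x))^2}\le2^{-40}.$$
Consequently, for any collection of at most $B$ blocks and any point that is independent of this collection,
$$\mathbb P(\text{at least }B/8\text{ of these blocks are atypical for the point})\le2^B\,2^{-5B}=16^{-B}. \tag{4.3}$$

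*Step 1: compression.* For $b\le B$, consider five *reference levels*: the number $f_b(t)-r$, and the four multiples of $r$ in $(f_b(t)-r,\,f_b(t)+3r]$. Number them in increasing order. They depend on block $b$ only.

A *code* is a set $I\subseteq\{1,\dots,B\}$ with $|I|\le k$, together with a number from $1$ to $5$ for each $b\in I$. There are at most $6^B$ codes. The *point of a code* is the minimizer of $g$ under the constraints that $f_b$ does not exceed the selected level, for $b\in I$. If these constraints are not strictly feasible, we take $t$ instead.

The point of a code depends only on the blocks in $I$. Apply (4.3) to the other blocks among the first $B$, and recall that $k\le B/8$. We find an event $\Omega_1$, of probability at least $1-(6/16)^B$, on which the point of every code has fewer than $B/4$ atypical blocks among the first $B$.

By Theorem 2.7, the minimizer of $g$ under any strictly feasible system of such constraints, however many blocks it involves, is the point of a code. So the following holds on $\Omega_1$.

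> (∗) Let $J\subseteq\{1,\dots,B\}$ with $|J|\ge B/4$, and let $c_b$ be a reference level for each $b\in J$. If the constraints $f_b\le c_b$, $b\in J$, are strictly feasible, then some $b\in J$ is typical for the constrained minimizer of $g$.

*Step 2: on $\Omega_1$, the point $t$ is $r$-unbeaten.* Otherwise the constraints $f_b\le f_b(t)-r$ are strictly feasible on a set $J$ with $|J|>B/4$. The constrained minimizer $z$ has $\Delta_b(z)\le-r$ for all $b\in J$. But a typical block has $\Delta_b(z)>-r/2$, contradicting (∗).

By continuity of $f_1,\dots,f_B$, all points near $t$ are then $2r$-unbeaten. Hence $x_r$ is $2r$-unbeaten.

*Step 3: on $\Omega_1$, the set $\mathcal Z$ contains a good forecast.* Compare $t$ with $x_r$ in both directions. By Step 2, the set
$$J=\{b\le B:-r\le\Delta_b(x_r)\le2r\}$$
has at least $B/2$ elements. For $b\in J$, the threshold $c_{r,b}$ is a multiple of $r$ in $(f_b(t)-r,\,f_b(t)+3r]$, so it is a reference level. By (∗), some $b\in J$ is typical for $z^*=z_{r,J}$. Therefore
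$$\tfrac12\big(\mathcal E(z^*)-r\big)<\Delta_b(z^*)\le3r,$$
that is, $\mathcal E(z^*)<7r$.

*Step 4: selection.* The set $\mathcal Z$ is independent of the last $B$ blocks. By (4.3), on an event $\Omega_2$ of probability at least $1-|\mathcal R|(2/16)^B$, each $z\in\mathcal Z$ has fewer than $B/8$ atypical blocks among these. For $x,z\in\mathcal Z$, more than half of them are then typical for both. So (4.2) gives
$$\tfrac12\big(\mathcal E(x)-3\mathcal E(z)\big)-r\ \le\ \operatorname*{median}_{B<b\le2B}\big(f_b(x)-f_b(z)\big)\ \le\ \tfrac32\mathcal E(x)+r .$$
On $\Omega_1\cap\Omega_2$ we conclude that
$$\tfrac12\big(\mathcal E(\hat x)-21r\big)-r\le M(\hat x)\le M(z^*)\le\tfrac{23}2r,$$
which gives $\mathcal E(\hat x)\le46r$. The exceptional probability is at most
$$(6/16)^B+|\mathcal R|(2/16)^B\le|\mathcal R|2^{-B}\le\delta. \qquad ∎$$

**Corollary 4.2.** *There is a universal constant $C$ with the following property. Assume (A1) and (A2), and let $v>0$, $\beta\in[0,1]$, $\delta\in(0,1)$ and $n\ge C(k+\log(1/\delta))$. There is an estimator $\hat x$ such that, for i.i.d. data from any admissible $P$ with $\sigma^2\le v\,\mathcal E^\beta$ on $\mathsf A$,*
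$$\mathcal E(\hat x)\le C\left(\frac{v\,(k+\log(1/\delta))}{n}\right)^{1/(2-\beta)}$$
*with probability at least $1-\delta$. If $0\le S\le1$, this applies to all $F\in\mathcal F$ with $v=1$ and $\beta=0$.*

*Proof.* Take $\mathcal R=\{r\}$ with $r=(C_0^2vB/n)^{1/(2-\beta)}$. Then
$$C_0\sqrt{B/n}\,\sigma\le r^{1-\beta/2}\mathcal E^{\beta/2}\le r+\mathcal E,$$
so Theorem 4.1 applies. ∎

**Remark 4.3.**

(i) If $v$ and $\beta$ are unknown, one can take $\mathcal R=\{2^j:|j|\le L\}$. This matches every accuracy in $[2^{-L},2^L]$ up to a factor of two, and increases $B$ by about $\log_2(2L+1)$.

(ii) Theorem 4.1 is a statement about sample size. We have not optimized the constants, and we do not claim that $\hat x$ can be computed efficiently. Under convexity and further regularity, Bartl and Mendelson (2022) obtain finer bounds that reflect the asymptotic covariance matrix.

### 4.2 Sharpness

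The following lower bound is a standard application of Assouad's method.

**Proposition 4.4.** *For all $n\ge k\ge1$ there is a score $0\le S\le1$ satisfying (A1) and (A2), with $\mathsf A=[-1,1]^k$, such that the following holds. For every estimator based on $n$ i.i.d. observations, there is an $F\in\mathcal F$ under which $\mathcal E(\hat x)>\frac1{96}\sqrt{k/n}$ with probability at least $1/5$.*

*Proof.* Put $\tau=\frac14\sqrt{k/n}$. Let $\mathcal F$ consist of all distributions on $\mathsf O=\{1,\dots,k\}\times\{\pm1\}$, and let
$$S(x,(i,s))=\frac{1-sx_i}4+\frac{\tau\|x\|^2}{24k}.$$
Example 2.1(ii) applies. For $\theta\in\{\pm1\}^k$, let $F_\theta$ give mass $(1+\tau\theta_is)/(2k)$ to $(i,s)$. Comparing $x$ with the forecast $\theta$ shows that, under $F_\theta$,
$$\mathcal E(x)\ge\frac\tau4\Big(1-\frac{\theta^\top x}k\Big)-\frac\tau{24}.$$

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
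$$\frac{n\tau}k\log\frac{1+\tau}{1-\tau}\le\frac16.$$
By Pinsker's inequality, their total variation distance is at most $1/3$. For uniformly distributed $\theta$ this gives $\mathbb E[\theta_i\hat x_i]\le1/3$. The variable $1-\theta^\top\hat x/k$ takes values in $[0,2]$ and has mean at least $2/3$, so it exceeds $1/3$ with probability at least $1/5$. On that event, $\mathcal E(\hat x)>\tau/24$. ∎

Some continuity is indispensable. Take $k=n$ in Proposition 4.4 and relabel the forecasts by a Borel isomorphism from $[-1,1]^n$ onto $[0,1]$. The result is a real-valued elicitable functional for which every estimator incurs an excess score above $1/96$, with probability at least $1/5$, under some distribution.

Finally, the estimator in Theorem 4.1 cannot be replaced by the ordinary M-estimator. The next example adapts a construction of Feldman (2016) so that all minimizers are unique.

**Example 4.5.** Fix $n$. Let $\mathsf A$ be the closed unit disc, let $\mathcal F$ consist of all distributions on $\mathsf O=\{1,\dots,2n\}$, and put $p_y=(2,(n+1)^y)$. For a multiset $\mu$ of $n$ observations, let $\theta_\mu$ be the unit vector in the direction of $\sum_{y\in\mu}p_y$. These vectors are distinct, by uniqueness of expansions in base $n+1$. Choose $\eta\in(0,1)$ so small that the functions
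$$\varphi_\mu(x)=\max\{0,\,1-(1-x^\top\theta_\mu)/\eta\}$$
have disjoint supports in $\mathsf A$. Define
$$S(x,y)=\tfrac12\sum_{\mu\not\ni y}\varphi_\mu(x)+\kappa\|x-p_y\|^2,$$
with $\kappa>0$ so small that the last term is at most $1/8$. Then $0\le S\le1$, and Example 2.1(ii) applies by strict convexity.

If the sample is $\mu$, both terms of the realized score are minimized at $\theta_\mu$, which is therefore the M-estimate. For the uniform distribution $F$ we have $\bar S(\theta_\mu,F)\ge1/4$ and $\bar S(0,F)\le1/8$. So the M-estimator has an excess score of at least $1/8$ for every sample of size $n$, while Corollary 4.2 gives a universal multiple of $n^{-1/2}$ at any fixed confidence level.

## Appendix

### A Measurability

Since $S$ is continuous in $x$ and measurable in $y$, it is jointly measurable. Being $s$-unbeaten and being strictly feasible can both be tested on a dense sequence, because the comparisons involved are strict inequalities between continuous functions. Hence $x_r$ and all thresholds in the proof of Theorem 4.1 are measurable.

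Now let $z$ be the unique minimizer of $g$ subject to $\phi\le0$, where $\phi=\max_{b\in J}(f_b-c_b)$ with measurable, strictly feasible thresholds and $J\neq\emptyset$. For compact $K\subseteq\mathsf A$, let $m_K$ be the minimum of $g$ on $K\cap\{\phi\le0\}$, with $\min\emptyset=\infty$. Then
$$\{m_K\le a\}=\Big\{\min_K\max\{g-a,\phi\}\le0\Big\},$$
so $m_K$ is measurable. Write $\mathsf A$ as a countable union of compact sets $K_j$. By uniqueness, $\{z\in K\}=\{m_K=\inf_jm_{K_j}\}$. Compact sets generate the Borel sets of $\mathsf A$, so $z$ is measurable.

In the last stage of the estimator we use the lower median and break ties by a fixed ordering of the pairs $(r,J)$.
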